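# Kernel Selection for Modal Linear Regression: Exact Limit for Unimodal Kernels and a Faster Non-negative Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In modal linear regression (MLR), the Biweight kernel is known to minimize, among non-negative kernels, an asymptotic error formula derived for smooth kernels of fixed shape. We study how far the actual mean squared error (MSE) can be improved. First, we determine the smallest asymptotic MSE over sequences of unimodal kernels, which may be discontinuous and may change shape with the sample size $n$. The result gives a necessary and sufficient condition for the Biweight kernel to be optimal. In the simulation model of Yamasaki and Tanaka, its MSE can be reduced by about 31 percent and no more. Secondly, we construct a single continuous, symmetric, non-negative kernel, uniformly close to the Biweight kernel, whose MSE is $O(n^{-1+\varepsilon})$ instead of order $n^{-4/7}$ in every sufficiently smooth location model. Finally, we characterize the differentiable kernels for which the iteratively reweighted least-squares algorithm (IRLS) always ascends, and find that all of them are unimodal.

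***Index Terms*—** Modal linear regression, Optimal kernel, Lower bound, Biweight kernel, Unimodal kernel, Non-negative kernel, IRLS

## I. Introduction

Modal linear regression (MLR) [1]–[3] fits a linear function to the conditional mode of a response by maximizing the average of a kernel evaluated at the residuals. Yamasaki and Tanaka [4] derived the asymptotic mean squared error (AMSE) of this estimator, which is of order $n^{-4/7}$, and showed that the Biweight kernel minimizes it among non-negative kernels. They also proved that the iteratively reweighted least-squares algorithm (IRLS) never decreases the objective function if the kernel is quadratically minorizable (QM).

Their optimality theorem compares kernels through a formula. That formula is obtained by linearizing the estimating equation of a smooth kernel, with only the bandwidth depending on $n$. It does not bound the error of a rough kernel, or of a kernel that acts on several scales. We therefore ask two questions about the actual mean squared error (MSE): "how much can be gained with unimodal kernels?" and "how much can be gained with non-negative kernels?".

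In Section III, we answer the first question exactly. We prove a lower bound for sequences of unimodal kernels without any smoothness assumption on them, and show that it is approached by adding a faint wide tail to the Biweight kernel. The bound depends on the whole conditional distribution, whereas the AMSE depends only on its behavior at the mode.

In Section IV, we show that non-negativity alone does not even determine the convergence rate. One fixed non-negative kernel attains, in the location model and up to a logarithmic factor, the rate of a higher-order kernel. We also give a necessary and sufficient condition for the ascent property of the IRLS. It implies unimodality, so the bound of Section III applies to the kernels that have this property.

In Section V, we evaluate the bound for the simulation model of [4]. Section VI concludes the paper, and all proofs are given in the Appendix.

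## II. Existing Results on MLR and Kernel Selection

Let $\{(x_i,y_i)\}_{i=1}^n$ be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Let $f(u|x)$ be the conditional probability density function (PDF) of $\epsilon=Y-\tilde\theta^\top X$. Primes denote derivatives in $u$. We assume the following throughout.

- **(C1)** $X$ is bounded, and $f^{(j)}(u|x)$, $j=0,\ldots,4$, are uniformly bounded.
- **(C2)** For every $x$, the unique maximizer of $f(\cdot|x)$ is $0$. Also, $\inf_x f(0|x)>0$.
- **(C3)** $A=-\mathrm E[f''(0|X)XX^\top]$ is positive definite.
- **(C4)** The parameter space $\Theta$ is compact and has $\tilde\theta$ as an interior point.

For a non-random kernel $K$, into which the bandwidth is absorbed, let $\hat\theta_n$ be any measurable maximizer over $\Theta$ of

$$O(\theta)=\frac1n\sum_{i=1}^nK(y_i-\theta^\top x_i),\tag{1}$$

and let $R_n(K)=\mathrm E\|\hat\theta_n-\tilde\theta\|^2$. We write $K_h=h^{-1}K(\cdot/h)$ for a rescaled kernel, and put

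$$b=\mathrm E[f'''(0|X)X],\qquad C=\mathrm E[f(0|X)XX^\top],\qquad v=\mathrm{tr}(A^{-1}CA^{-1})>0.$$

For a kernel with three bounded derivatives, the AMSE of [4] is

$$\frac{h^4U^2\|A^{-1}b\|^2}{4}+\frac{Vv}{nh^3},\qquad U=\int u^2K,\quad V=\int (K')^2 .$$

By the variational theory of [5], its minimum over $h$ is smallest, among non-negative kernels, for the Biweight kernel $B(u)=\frac{15}{16}\{(1-u^2)_+\}^2$. The resulting value is $n^{-4/7}\mathcal E(\|A^{-1}b\|)$, where

$$\mathcal E(k)=\inf_{r>0}\Big\{\frac{k^2r^4}{196}+\frac{15v}{7r^3}\Big\}=\frac{15}{4}\,315^{-3/7}k^{6/7}v^{4/7}.\tag{2}$$

The later study [6] treats multivariate and higher-order kernels, again by minimizing such a formula. It also points out that the Biweight kernel itself violates the smoothness conditions used to derive the formula.

In the location model ($p=1$, $X\equiv1$), MLR reduces to kernel mode estimation. For fixed smooth kernels, limit laws are given in [7], [8] and convergence of moments in [9]. The uniform kernel leads to cube-root asymptotics [10], [11]. Eddy [7] obtained an AMSE of order $n^{-1+\varepsilon}$ with higher-order kernels, which take negative values. With $q+1$ derivatives, the minimax rate for the squared error is $n^{-2q/(2q+3)}$ [12].

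For density estimation, Devroye and Penrod [13] proved a lower bound for all bounded, even, compactly supported non-negative kernels, and Devroye [14] allowed the kernel to depend on $n$. These results concern an estimator that is linear in the empirical distribution. We know of no counterpart for the maximizer of (1).

## III. Exact MSE Limit for Unimodal Kernels

### A. Unimodal Kernels and Bias Cone

**Definition 1** (unimodal kernel). A kernel $K$ is *unimodal* if $K(0)<\infty$ and

$$K(u)=\int\frac{\mathbb 1\{|u|\le s\}}{2s}\,\mu(ds)\tag{3}$$

for a probability measure $\mu$ on $(0,\infty)$.

Up to the values at jumps, these are exactly the bounded even PDFs that are non-increasing in $|u|$. They include all QM kernels, all ten kernels tabulated in [4], and the uniform kernel of [1].

**Definition 2** (admissible sequence). A sequence $\{K_n\}$ of unimodal kernels is *admissible* if $K_n(0)=O(n^{1/3})$ and $\int_{|u|>\eta}K_n\to0$ for every $\eta>0$.

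For a fixed shape, this means $h_n\to0$ and $\liminf nh_n^3>0$. It is weaker than the requirement $h_n\to0$, $nh_n^5/\log n\to\infty$ of [4].

The expected gradient of (1) at $\tilde\theta$ is

$$\beta_K=\mathrm E\Big[X\int K(u)f'(u|X)\,du\Big]=\int\beta(s)\,\mu(ds),\qquad \beta(s)=\mathrm E\Big[X\,\frac{f(s|X)-f(-s|X)}{2s}\Big].$$

Since $\beta(s)=s^2b/6+O(s^3)$, the narrow components of a kernel all push in the direction $b$. Wide components may push in other directions.

**Definition 3** (bias cone). The *bias cone* $\mathcal B$ is the closed convex cone generated by $\{\beta(s):s>0\}$. We put

$$\kappa=\min_{z\in\mathcal B}\|A^{-1}(b+z)\|.$$

### B. Lower Bound and Optimal Kernel Sequences

**Theorem 1.**

(i) *Every admissible sequence satisfies*

$$\liminf_{n\to\infty}n^{4/7}R_n(K_n)\ge\mathcal E(\kappa).$$

(ii) *Let $r>0$ and $\lambda\ge0$, and let $W$ be a compactly supported unimodal kernel with a Lipschitz derivative. The admissible sequence*

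$$K_n=(1-\lambda n^{-2/7})B_{rn^{-1/7}}+\lambda n^{-2/7}W\tag{4}$$

*satisfies*

$$n^{4/7}R_n(K_n)\to\Big\|A^{-1}\Big(\frac{r^2}{14}b+\lambda\beta_W\Big)\Big\|^2+\frac{15v}{7r^3}.\tag{5}$$

*The infimum of this limit over $(r,\lambda,W)$ equals $\mathcal E(\kappa)$.*

The proof is in Appendices A and B. In (i), the objective function may be too rough to linearize. We instead couple two nearby data distributions and show that the *difference* of their objective functions is asymptotically linear. The argument of Minty [15] for monotone maps then determines how the mean of the estimator responds to a change of distribution. A reflection yields the bias, and a local perturbation yields a variance bound of Chapman–Robbins type [16].

Taking $\lambda=0$ in (5) shows that the AMSE formula does give the actual asymptotic MSE of the Biweight kernel. Moreover, $z=0$ attains the minimum in Definition 3 exactly when $b^\top A^{-2}z\ge0$ on $\mathcal B$. We thus obtain the following.

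**Corollary 1.** *Let $b\ne0$. The ratio of the best asymptotic MSE over admissible sequences to that of the optimally tuned Biweight kernel is*

$$\big(\kappa/\|A^{-1}b\|\big)^{6/7}.\tag{6}$$

*It equals 1 if and only if $b^\top A^{-2}\beta(s)\ge0$ for all $s>0$.*

If $\epsilon$ is independent of $X$, then $b$ and all $\beta(s)$ are multiples of $\mathrm E[X]$. The ratio is then 1 if $f(s)-f(-s)$ does not change sign on $s>0$, and 0 otherwise. Intermediate values, as in Section V, arise only under heteroscedasticity.

## IV. Kernels beyond Unimodality

### A. Non-negative Kernel with Higher-Order Rate

One might expect Theorem 1 (i) to extend to non-negative kernels, at least when their shape is fixed. This is false.

**Theorem 2.** *For every integer $q\ge2$ and every $\varepsilon>0$, there is an even continuous PDF $K$, supported on $[-1,1]$ and satisfying $\sup|K-B|\le\varepsilon$, with the following property. In every location model satisfying* (C1)–(C4) *with bounded $f^{(q+1)}$, a bandwidth $h_n\asymp n^{-1/(2q+3)}$ gives*

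$$R_n(K_{h_n})=O\big(n^{-2q/(2q+3)}\log^8n\big).$$

The proof is in Appendix C. The kernel depends on neither $n$ nor $f$, and the bandwidth does not depend on $f$. For $q\ge3$ the rate is polynomially faster than $n^{-4/7}$, even at distributions where no admissible sequence improves on the Biweight kernel. The same rate holds for any $p$ in a one-way layout, where $X$ is a standard basis vector and $\Theta$ is a box. There, (1) separates into $p$ location problems, whose sample sizes are of order $n$ outside an event of exponentially small probability.

If $f'''(0)\neq0$, the maximizer of the *expected* objective function still has a bias of order $h_n^2$. Likewise, the density estimate with this kernel obeys the $n^{-2/5}$ lower bound of [13]. The gain comes entirely from the maximization. The kernel carries thin spikes, onto which a minute change of $\theta$ can move many residuals at once. The spikes are arranged so that their attainable total height is penalized by the absolute value of a higher-order estimating function.

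To keep the kernel even, we use sets with many differences and few sums. This phenomenon is due to Haight [17]; see also Ruzsa [18].

### B. Ascent Property of IRLS

For an even differentiable kernel, put $w(u)=-K'(u)/u$. With $w_i=w(y_i-\theta^\top x_i)$, the IRLS of [4] maps $\theta$ to

$$\theta^+=\Big(\sum_iw_ix_ix_i^\top\Big)^{-1}\sum_iw_iy_ix_i.$$

We say that $K$ has the *ascent property* if $O(\theta^+)\ge O(\theta)$ for every data set and every $\theta$ for which the inverse exists.

**Theorem 3.** *Let $K$ be even, bounded, integrable and continuously differentiable, with $\int K=1$, and suppose that $w$ extends continuously to $0$. Then $K$ has the ascent property if and only if*

$$K(u')\ge K(u)+K'(u)(u'-u)-w(u)(u'-u)^2\quad\text{for all }u,u'.\tag{7}$$

*Every such kernel with the ascent property is unimodal.*

The proof is in Appendix D. The QM condition of [4], [19] is (7) with $w/2$ in place of $w$. A slack of a factor two is familiar from step doubling in minorize-maximize algorithms [20]. Theorem 3 shows that no further relaxation is possible.

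For example, the Tricube kernel, which [4] lists as not QM, has $w(0)=0$ and violates (7) at $u=0$. Its IRLS therefore decreases the objective function on some data set.

## V. Evaluation on the Simulation Model

The experiments of [4] use $X=(1,X_2)^\top$ with $X_2$ uniform on $[0,1]$, and

$$Y=1+3X_2+(1+2X_2)\xi,\qquad \xi\sim0.5\,\mathcal N(-1,3^2)+0.5\,\mathcal N(1,0.3^2),$$

where $\xi$ is independent of $X_2$. For this model the ratio (6) has a closed form.

**Theorem 4.** *Let $\ell=\frac94\log3-2$. In the above model, the ratio* (6) *equals*

$$\left[\frac{21(4\ell-1)}{\sqrt{\{(26\ell-5)^2+36\}\{(\ell-1)^2+9\}}}\right]^{6/7}=0.690\ldots$$

*A ratio below $0.751$ is attained by* (4) *with $W$ a wide Biweight kernel, in which case every $K_n$ is a QM kernel.*

The proof is in Appendix E. Thus about a quarter of the asymptotic MSE can be removed while keeping the convergence guarantee of [4]. For comparison, replacing the Gaussian kernel by the Biweight kernel removes about 11 percent. Like the bandwidth used in those experiments, the best $(r,\lambda,W)$ depends on the underlying distribution.

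## VI. Conclusion

First, we have determined the smallest asymptotic MSE of MLR over admissible sequences of unimodal kernels (Theorem 1). It is approached by a Biweight kernel with a faint wide tail, and the tail can reduce the error substantially (Theorem 4).

Secondly, we have shown that one fixed non-negative kernel can attain a higher-order rate (Theorem 2), while the ascent property of the IRLS forces unimodality (Theorem 3).

The kernel of Theorem 2 is a counterexample and is not meant for computation. We leave open whether a similar kernel exists for continuous covariates, and how to tune (4) from data.

## Appendix

Below, $c$ denotes a positive constant that does not depend on $n$ and may change from line to line. The sample size is taken sufficiently large.

### A. Proof of Theorem 1 (i)

Put $h=n^{-1/7}$, $\delta=h^2$ and $T_n=(\hat\theta_n-\tilde\theta)/\delta$. We regard $T_n$ as a function of $\{(x_i,\epsilon_i)\}$. We may assume that $\kappa>0$ and, after passing to a subsequence, that $\mathrm E\|T_n\|^2=n^{4/7}R_n(K_n)$ has a finite limit $R$. We must show $R\ge\mathcal E(\kappa)$.

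Let $\mu_n$ represent $K_n$ as in (3). Since $\mu_n(s>2\eta)\le2\int_{|u|>\eta}K_n$, there is a sequence $s_n\to0$ with $\mu_n(s>s_n)\to0$.

Call a function $D(u|x)$, which may depend on $n$, *small* if

$$|D(u|x)|\le c(|u|+\delta)^2,\qquad|D''(u|x)|\le c(h+\min\{|u|,1\}).$$

Put $d_n[D]=\delta^{-1}\mathrm E[X\int K_n(u)D'(u|X)\,du]$. For a sample $\{(x_i,\epsilon_{ji})\}_{i=1}^n$ with conditional PDF $f_j$, define

$$F_j(t)=\frac1{n\delta^2}\sum_iK_n(\epsilon_{ji}-\delta t^\top x_i).$$

**Lemma 1.** *If $D=f_1-f_2$ is small, the two samples can be coupled so that $\Delta=F_1-F_2$ satisfies, for every $\rho>0$,*

$$\mathrm E\sup_{\|t\|\le\rho}\big|\Delta(t)-\Delta(0)-d_n[D]^\top t\big|\to0.$$

*Proof.* Use the same $x_i$ in both samples. Given $x_i$, couple $\epsilon_{1i}$ and $\epsilon_{2i}$ maximally, independently over $i$. On $\{\epsilon_1\ne\epsilon_2\}$, each $\epsilon_j$ then has conditional sub-density at most $|D|$.

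By Taylor's theorem, uniformly in $\|t\|\le\rho$,

$$\mathrm E[\Delta(t)-\Delta(0)]=\delta^{-2}\,\mathrm E\int K_n(u)\{D(u+\delta t^\top X|X)-D(u|X)\}\,du=d_n[D]^\top t+o(1),$$

because the remainder is at most $c\,(h+\int K_n\min\{|u|,1\})$.

We bound the fluctuation separately for each component $s$ in (3). An observation contributes to that component of $\Delta(t)-\Delta(0)$ only if it lies in

$$E_s=\big\{\epsilon_1\ne\epsilon_2,\ \ \big||\epsilon_j|-s\big|\le c\delta\text{ for some }j\big\},$$

where $c$ depends on $\rho$. Smallness of $D$ gives $\Pr(E_s)\le c\delta(s+\delta)^2$.

We use the following maximal inequality [21, Theorems 2.6.7 and 2.14.1]. For a Vapnik–Chervonenkis (VC) class of subsets of a set $E$, the expected supremum of the absolute centered counts of $n$ independent, identically distributed observations is at most $c\sqrt{n\Pr(E)}$. Here $c$ depends only on the VC dimension.

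The classes $\{E_s\cap\{|\epsilon_j-\delta t^\top x|\le s\}\}_t$ have VC dimension bounded in terms of $p$. Hence the expected supremum of the centered version of $\Delta(t)-\Delta(0)$ is at most

$$c\int\frac{\sqrt{n\delta}\,(s+\delta)}{n\delta^2s}\,\mu_n(ds)=c\,h^{1/2}\{1+2\delta K_n(0)\}=O(n^{-1/42}).\qquad\square$$

**Lemma 2.** *Let $f_1-f$ be small. Let $T_n'$ maximize $F_1$ over a non-random set that eventually contains every fixed ball, and suppose that $\mathrm E\|T'_n\|^{3/2}$ is bounded. Then*

$$\mathrm ET_n'-\mathrm ET_n-A^{-1}d_n[f_1-f]\to0.$$

*Proof.* Write $d_n=d_n[f_1-f]$. It suffices to consider a subsequence along which $\mathrm ET_n'-\mathrm ET_n\to m$ and one of two cases holds: either $d_n\to d$, or $\|d_n\|\to\infty$ and $d_n/\|d_n\|\to e$.

Fix $\tau\in\mathbb R^p$ and let $f_2(u|x)=f(u-\delta\tau^\top x|x)$. By (C1) and (C2), $|f(u|x)-f(0|x)|\le cu^2$ and $f'''$ is bounded. So $f_2-f$ is small, and hence so is $f_1-f_2$. Since $K_n$ concentrates at $0$,

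$$g_n:=d_n[f_1-f_2]=d_n-A\tau+o(1).$$

Let $T_n''$ be $\tau$ plus the value of $T_n$ at $\{(x_i,\epsilon_{2i}-\delta\tau^\top x_i)\}$. It has the law of $\tau+T_n$, and it maximizes $F_2$ over $\tau+(\Theta-\tilde\theta)/\delta$.

Use the coupling of Lemma 1. If $T_n'$ and $T''_n$ both lie in a fixed ball, each is a competitor in the other's maximization, so $\Delta(T_n')\ge\Delta(T_n'')$. Both sequences are tight. By Lemma 1, the negative part of $g_n^\top(T_n'-T_n'')$ therefore tends to $0$ in probability. Dividing by $1+\|g_n\|$ and using uniform integrability, we obtain

$$\liminf\frac{g_n^\top(m-\tau)}{1+\|g_n\|}\ge0 .$$

In the second case this says $e^\top(m-\tau)\ge0$ for all $\tau$, which is impossible. In the first case it says $(d-A\tau)^\top(m-\tau)\ge0$ for all $\tau$. Taking $\tau=(m+A^{-1}d)/2$ gives $(m-A^{-1}d)^\top A(m-A^{-1}d)\le0$. Thus $m=A^{-1}d$. $\square$

*Bias.* Take $f_1(u|x)=f(-u|x)$, so that $f_1-f$ is small. Let $T_n'$ be minus the value of $T_n$ at $\{(x_i,-\epsilon_{1i})\}$. Since $K_n$ is even, $T'_n$ maximizes $F_1$ over $-(\Theta-\tilde\theta)/\delta$. Also, $\mathrm ET_n'=-\mathrm ET_n$ and $d_n[f_1-f]=-2\beta_{K_n}/\delta$. Lemma 2 gives

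$$\mathrm ET_n=A^{-1}\beta_{K_n}/\delta+o(1).$$

Put $U_n=(3\delta)^{-1}\int_{s\le s_n}s^2\mu_n(ds)$. Splitting $\int\beta\,d\mu_n$ at $s_n$ shows that $\beta_{K_n}/\delta$ is the sum of $\frac12U_n(b+o(1))$ and an element of $\mathcal B$. Therefore

$$\|\mathrm ET_n\|\ge\tfrac12U_n(\kappa-o(1))-o(1).\tag{8}$$

In particular $U_n$ is bounded, and we may assume $U_n\to\bar U\ge0$.

*Variance.* Fix $r,\eta>0$ with $r^2>3(\bar U+\eta^2)$. Let $\gamma$ be the convolution of $u(1-u^2/r^2)_+$ with a smooth even PDF supported on $[-\eta,\eta]$. Then $\gamma$ is odd, smooth and compactly supported, and

$$\gamma'(u)\ge1-\frac{3(u^2+\eta^2)}{r^2},\qquad|\gamma'|\le2,\qquad\int\gamma^2\le\frac{16r^3}{105}.$$

Splitting $\mu_n$ at $s_n$ again, we find that $J_n=\int K_n(u)\gamma'(u/h)\,du$ satisfies

$$\liminf J_n\ge J:=1-3(\bar U+\eta^2)/r^2>0.$$

For a unit vector $a$ and $\lambda>0$, let

$$f_1(u|x)=f(u|x)+\lambda h^3f(0|x)\,(a^\top A^{-1}x)\,\gamma(u/h).$$

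By (C1) and (C2), this is a PDF and $f_1-f$ is small. Moreover, $d_n[f_1-f]=\lambda J_nCA^{-1}a$.

Put $v_a=a^\top A^{-1}CA^{-1}a$. Under $f$, the likelihood ratio of the sample is $L_n=\prod_i(1+\zeta_i)$, where

$$\mathrm E\zeta_i=0,\qquad|\zeta_i|\le ch^3,\qquad n\mathrm E\zeta_i^2\to\lambda^2v_a\int\gamma^2 .$$

Hence $\mathrm EL_n^2\to\exp(\lambda^2v_a\int\gamma^2)$, and $\mathrm EL_n^4$ is bounded.

Let $T_n'$ be $T_n$ evaluated at a sample from $f_1$. By Hölder's inequality, $\mathrm E\|T_n'\|^{3/2}\le(\mathrm E\|T_n\|^2)^{3/4}(\mathrm EL_n^4)^{1/4}$ is bounded. Lemma 2 now gives

$$\mathrm{Cov}(a^\top T_n,L_n)=a^\top(\mathrm ET_n'-\mathrm ET_n)=\lambda v_aJ_n+o(1).$$

By the Cauchy–Schwarz inequality,

$$\liminf\mathrm{Var}(a^\top T_n)\ge\frac{\lambda^2v_a^2J^2}{\exp(\lambda^2v_a\int\gamma^2)-1}.$$

Let $\lambda\to0$, sum over an orthonormal basis of vectors $a$, and let $\eta\to0$. Together with (8), this yields

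$$R\ge\frac{\kappa^2\bar U^2}{4}+\frac{105v}{16r^3}\Big(1-\frac{3\bar U}{r^2}\Big)^2\qquad\text{whenever }r^2>3\bar U.$$

If $\bar U=0$, letting $r\to0$ contradicts $R<\infty$. Otherwise, take $r^2=7\bar U$. Then $R\ge\kappa^2r^4/196+15v/(7r^3)\ge\mathcal E(\kappa)$. $\square$

### B. Proof of Theorem 1 (ii)

We keep $h$, $\delta$ and $T_n$ as above, and let $M_n=\mathrm EO$. The function $M_n$ and its Hessian converge uniformly to $M(\theta)=\mathrm Ef((\theta-\tilde\theta)^\top X|X)$ and its Hessian. By (C2) and (C3), $\tilde\theta$ is the unique maximizer of $M$, and $\nabla^2M(\tilde\theta)=-A$.

The kernel (4) satisfies $|K_n''|\le ch^{-3}$ almost everywhere and $\int(K_n'')^2\le ch^{-5}$. Thus $\nabla O(\theta)-\nabla O(\tilde\theta)$ is an average of independent vectors with norm at most $ch^{-3}\|\theta-\tilde\theta\|$ and second moment at most $ch^{-5}\|\theta-\tilde\theta\|^2$.

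Apply Bernstein's inequality on an $n^{-2}$-net of $\Theta$, and extend by Lipschitz continuity. With probability $1-O(n^{-2})$, for all $\theta\in\Theta$,

$$|O(\theta)-M_n(\theta)|\le c\sqrt{\frac{\log n}{nh}},$$

$$\|\nabla(O-M_n)(\theta)-\nabla(O-M_n)(\tilde\theta)\|\le c\sqrt{\frac{\log n}{nh^5}}\,\|\theta-\tilde\theta\|+\frac cn .$$

On this event, the first bound gives $\hat\theta_n\to\tilde\theta$ uniformly, so $\nabla O(\hat\theta_n)=0$. With $S_n=\nabla O(\tilde\theta)/\delta$, the second bound then gives

$$\|T_n-A^{-1}S_n\|\le o(1)\,(1+\|S_n\|),$$

where the $o(1)$ is non-random. Off this event we use $\|T_n\|^2+\|S_n\|^2=O(n^{8/7})$.

A Taylor expansion at $0$ gives

$$\mathrm ES_n=\frac{\beta_{K_n}}{\delta}\to\frac{r^2}{14}b+\lambda\beta_W,\qquad\mathrm{Cov}(S_n)\to\frac{15}{7r^3}C.$$

Hence $\mathrm E\|T_n-A^{-1}S_n\|^2\to0$, and (5) follows.

Finally, $\beta(s)$ is continuous. Taking for $W$ a mixture (3) whose $\mu$ has a smooth density compactly supported in $(0,\infty)$, we see that the vectors $\lambda\beta_W$ are dense in $\mathcal B$. The infimum of (5) for fixed $r$ is therefore $\kappa^2r^4/196+15v/(7r^3)$, and (2) completes the proof. $\square$

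### C. Proof of Theorem 2

*Step 1: Construction.* Fix a smooth odd function $\psi$ supported on $[-\frac12,\frac12]$ such that

$$|\psi|\le1,\qquad|\psi'|\le1,\qquad\int u\psi\ne0,\qquad\int u^j\psi=0\quad(2\le j\le q).$$

A small multiple of the derivative of a smooth kernel of order at least $q$ with this support will do.

For a finite family $S$ of real numbers, with repetitions allowed, let

$$\langle S\rangle=|S|+\Big|\sum_{z\in S}\psi(z)\Big|.$$

Adding one element to $S$ increases $\langle S\rangle$ by an amount in $[0,2]$.

For each level $m\ge1$, put $k_m=2^m$. A *team* is a tuple $J=(z_1,\ldots,z_k)$, $1\le k\le k_m$, of points of the grid $[-\frac12,\frac12]\cap(4k_m)^{-1}\mathbb Z$. Its *height* is

$$\omega_J=1-\frac{\langle J\rangle}{4k_m}\in[\tfrac12,1].$$

Its *slots* are $a=(J,i)$, $1\le i\le k$, and the *cell* of this slot is

$$I_a=\{u\in[-\tfrac12,\tfrac12]:|u-z_i|\le1/(2k_m)\}.$$

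Number the unordered pairs of distinct slots of level $m$ as $e=1,\ldots,P_m$, and note that $P_m\ge k_m$. Choose integers $d_m\ge P_m$ with $d_{m+1}\ge(2P_m+1)d_m$, and put

$$\eta_m=7^{-d_m},\qquad Q_e=\eta_m^{-2e},\qquad\tau_m=\eta_m^{2P_m+1},$$

$$H_m=\mathbb Z+\Big\{\sum_{j=1}^{d_m}t_j7^{-j}:t_j\in\{0,1,3\}\Big\}.$$

The digits $\{0,1,3\}$ have the seven differences $-3,\ldots,3$, but only six sums. Hence $H_m-H_m=\eta_m\mathbb Z$, while $H_m+H_m$ has at most $6^{d_m}$ points modulo 1. Also, $\mathbb Z\subset H_m+H_m$.

Let $\Lambda_e=H_m$ if the two slots of $e$ belong to the same team, and $\Lambda_e=\mathbb Z$ otherwise. Define

$$\Omega_a=\{u\in I_a:\mathrm{dist}(Q_eu,\Lambda_e)\le2\eta_m\text{ for every pair }e\text{ containing }a\},$$

$$G_m(u)=\max_{a=(J,i)}\ \max_{\sigma=\pm1}\ \omega_J\Big(1-\frac{\mathrm{dist}(\sigma u,\Omega_a)}{\tau_m}\Big)_+ .$$

Each $G_m$ is even, takes values in $[0,1]$, is $\tau_m^{-1}$-Lipschitz, and vanishes for $|u|\ge\frac12+\tau_m$. Let $K$ be

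$$B+\alpha\sum_{m\ge1}m^{-2}G_m\tag{9}$$

divided by its integral. The series converges uniformly. For small $\alpha>0$, $K$ is an even continuous PDF on $[-1,1]$ within $\varepsilon$ of $B$. The normalization does not affect $\hat\theta_n$, so we work with (9).

By translation, assume $\tilde\theta=0$. Write $h=h_n$ and $r_i(\theta)=(y_i-\theta)/h$. Let $\mathcal R(\theta)$ be the family of those $r_i(\theta)$ that lie in $[-\frac12,\frac12]$, and put

$$N(\theta)=|\mathcal R(\theta)|,\qquad Z(\theta)=\sum_i\psi(r_i(\theta)),$$

$$\Phi_m(N)=\bar N\Big(1-\frac{\bar N}{4k_m}\Big),\qquad\bar N=\min\{N,k_m\}.$$

The function $\Phi_m$ is non-decreasing and 1-Lipschitz. Call level $m$ *active* if $d_m\ge\log^2n$.

*Step 2: Upper bound at every $\theta$.* We show that, with probability $1-O(n^{-2})$, for all $\theta\in\Theta$ and all active $m$,

$$\sum_iG_m(r_i(\theta))\le\Phi_m(N(\theta))-\mathbb 1\{N(\theta)\le k_m\}\frac{N(\theta)|Z(\theta)|}{4k_m}+3.\tag{10}$$

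Consider the event that

$$\mathrm{dist}\big(Q_e(y_i-y_j)/h,\ H_m+H_m\big)>6\eta_m\tag{11}$$

for all active $m$, all $e\le P_m$, and all ordered pairs $i\ne j$ with $\mathrm{dist}(y_i,\Theta)\le1$.

Given $y_j$, the values of $y_i$ violating (11) form a periodic set with period at most 1 and relative measure at most $12(6/7)^{d_m}$. The density $f$ and the set $\Theta$ are bounded, and the $d_m$ are distinct integers. The event therefore fails with probability at most

$$cn^2\sum_{d\ge\log^2n}d\,(6/7)^d=O(n^{-2}).$$

Work on this event, and fix $\theta$ and an active $m$. To each residual with $G_m(r_i)>0$, assign a slot $a$ and a sign $\sigma$ attaining the maximum in $G_m(r_i)$. Then $\sigma r_i$ is within $1/k_m$ of the grid point of $a$. Since $Q_e\tau_m\le\eta_m$, we also have $\mathrm{dist}(\sigma Q_er_i,\Lambda_e)\le3\eta_m$ for every $e$ containing $a$.

Consider two such residuals $r_i,r_j$, and recall that $r_i-r_j=(y_i-y_j)/h$.

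- Suppose their slots coincide or belong to different teams. Then some pair $e$ with $\Lambda_e=\mathbb Z$ contains these slots. So $Q_e(r_i-r_j)$ is within $6\eta_m$ of $\mathbb Z$, contrary to (11).
- Suppose they have distinct slots of one team, with signs $+1$ and $-1$ respectively. For the pair $e$ of these slots, $Q_e(r_i-r_j)$ is within $6\eta_m$ of $H_m+H_m$, again contrary to (11).

Hence all these residuals use distinct slots of a single team $J$, with a common sign. By (11) they are also more than $\tau_m$ apart, so at most two of them lie outside $[-\frac12,\frac12]$.

Let $S\subset\mathcal R(\theta)$ consist of the others. Then $|S|\le k_m$. Since $\psi$ is odd and 1-Lipschitz and $\langle\cdot\rangle$ is monotone, $\langle J\rangle\ge\langle S\rangle-1$. Consequently,

$$\sum_iG_m(r_i)\le|S|\omega_J+2\le\phi(S)+3,\qquad\phi(S)=|S|\Big(1-\frac{\langle S\rangle}{4k_m}\Big).$$

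We always have $\phi(S)\le\Phi_m(|S|)\le\Phi_m(N)$. Moreover, adding an element to a family of size $j<k_m$ increases $\phi$ by at least $1-(4j+2)/(4k_m)>0$. So if $N\le k_m$, then

$$\phi(S)\le\phi(\mathcal R(\theta))=\Phi_m(N)-\frac{N|Z|}{4k_m}.$$

This proves (10).

*Step 3: Lower bound at one $\theta$.* We show that for every sample there is $\theta^*\in[0,h/n]$ such that, for all active $m$,

$$\sum_iG_m(r_i(\theta^*))\ge\Phi_m(N(\theta^*))-|Z(\theta^*)|-1.\tag{12}$$

We construct nested closed intervals, measuring their lengths in the variable $\theta/h$. On $[0,h/n]$, the function $Z$ varies by at most 1, and residuals cross $\pm\frac12$ at no more than $2n$ points. Start from a subinterval of length $n^{-3}$ that contains no crossing. If $N=0$ there, (12) is trivial. Otherwise, process the active levels in increasing order.

On entering level $m$, the current interval will have length at least $\eta_m$. This holds at the first active level because $7^{-\log^2n}\le n^{-3}$. Shrink the interval to length $\eta_m\le1/(4k_m)$.

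At its left end, choose $S\subset\mathcal R$ with $|S|=\bar N$ and $|\sum_S\psi|\le|Z|+1$. Such an $S$ exists by the following ordering of $\mathcal R$. As long as possible, append an element whose $\psi$-value has a non-positive product with the current partial sum. During this phase the partial sums stay in $[-1,1]$, and afterwards they move monotonically to $Z$. Take the first $\bar N$ elements.

Round $S$ to the nearest grid points to obtain a team $J$, and match each chosen residual with its slot. Throughout the current interval, each chosen residual stays in its cell and $\langle J\rangle\le\bar N+|Z(\theta)|+3$.

Now process $e=1,\ldots,P_m$. Before step $e$, the interval has length $\eta_m^{2e-1}\ge2/Q_e$. We pass to a subinterval of length $\eta_m/Q_e=\eta_m^{2e+1}$ on which the chosen residuals satisfy the constraint of $e$.

- If $e$ contains no slot of $J$, any subinterval will do.
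- If $e$ contains exactly one slot of $J$, matched with $r_i$, start the subinterval at a point where $Q_er_i\in\mathbb Z$.
- If $e$ contains two slots of $J$, matched with $r_i$ and $r_j$, choose $z,z'\in H_m$ with $|Q_e(r_i-r_j)-(z-z')|\le\eta_m$. This is possible since $H_m-H_m=\eta_m\mathbb Z$. Start the subinterval at a point where $Q_er_i\in z+\mathbb Z$. On it, both $Q_er_i$ and $Q_er_j$ are within $2\eta_m$ of $H_m$.

The last interval has length $\tau_m\ge\eta_{m+1}$, so the construction continues at the next level.

Let $\theta^*$ belong to all the intervals. At each active level, the $\bar N$ chosen residuals lie in the sets $\Omega_a$ of their slots. Thus

$$\sum_iG_m(r_i(\theta^*))\ge\bar N\omega_J\ge\Phi_m(N(\theta^*))-\frac{|Z(\theta^*)|+3}{4},$$

which gives (12).

*Step 4: Error bound.* Let $K^\circ$ be the function (9) with the active levels omitted, and put $M(\theta)=\sum_iK^\circ(r_i(\theta))$. The function $K^\circ$ is even, non-negative, bounded uniformly in $n$, and supported on $[-1,1]$, with $\int K^\circ\ge1$. Since $\tau_m^{-1}\le7^{3d_m^2}$, its Lipschitz constant is at most $\exp(c\log^4n)$.

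Each of $M(\theta)$, $N(\theta)$ and $Z(\theta)$ is a sum of independent bounded terms with total variance at most $cnh$. Apply Bernstein's inequality on a grid of $\exp(c\log^4n)$ points. Extend to all of $\Theta$ by Lipschitz continuity for $M$ and $Z$, and by sandwiching between intervals with grid endpoints for $N$. With probability $1-O(n^{-2})$, all three are then within $c\nu$ of their means uniformly on $\Theta$, where

$$\nu=\sqrt{nh}\,\log^2n.$$

We work on the intersection of this event with that of Step 2.

Let $\chi$ be a bounded even function supported on $[-1,1]$. Since $f'''$ is bounded, $\int\chi(u)\{f(\theta+hu)-f(\theta)\}\,du$ has derivative $O(h^2)$ in $\theta$. Apply this to $K^\circ$ and to the indicator of $[-\frac12,\frac12]$. Using $|\theta^*|\le h/n$ and $f(\theta)\le f(0)$, we get

$$M(\theta)-M(\theta^*)\le-nh\{f(0)-f(\theta)\}+c(nh^3|\theta|+\nu),$$

$$N(\theta)-N(\theta^*)\le c(nh^3|\theta|+\nu).$$

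The moment conditions on $\psi$ and the relation $nh^{q+2}\asymp\sqrt{nh}$ give

$$Z(\theta)=nh^2f'(\theta)\int u\psi+O(\nu).\tag{13}$$

In particular, $Z(\theta^*)=O(\nu)$.

Write $\hat N=N(\hat\theta_n)$ and $\hat Z=Z(\hat\theta_n)$. Insert these bounds, (10) and (12) into $O(\hat\theta_n)\ge O(\theta^*)$. Since each $\Phi_m$ is non-decreasing and 1-Lipschitz, we obtain

$$nh\{f(0)-f(\hat\theta_n)\}+\alpha\sum_{\substack{m\text{ active}\\k_m\ge\hat N}}\frac{\hat N|\hat Z|}{4k_mm^2}\le c\,(nh^3|\hat\theta_n|+\nu).\tag{14}$$

The first term shows $f(\hat\theta_n)\to f(0)$, and hence $\hat\theta_n\to0$, uniformly on our event. Therefore $\hat N\asymp nh$. By (13) and $f''(0)<0$, we also have

$$nh^2|\hat\theta_n|\le c(|\hat Z|+\nu).$$

Take the level $m$ with $\hat N\le k_m<2\hat N$. It is active because $d_m\ge k_m\ge\hat N$, and it satisfies $m\le c\log n$. Keeping only this term on the left of (14) gives

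$$|\hat Z|\le c\log^2n\,(nh^3|\hat\theta_n|+\nu).$$

Since $h\log^2n\to0$, the last two displays imply

$$|\hat\theta_n|\le\frac{c\,\nu\log^2n}{nh^2}=\frac{c\log^4n}{\sqrt{nh^3}}.$$

The exceptional event contributes $O(n^{-2})$ to the MSE, as $\Theta$ is bounded. Since $nh^3\asymp n^{2q/(2q+3)}$, the theorem follows. $\square$

### D. Proof of Theorem 3

Since $K'(u)=-uw(u)$, inequality (7) is equivalent to

$$K(u')-K(u)\ge w(u)\,u'(u-u').\tag{15}$$

*Sufficiency.* Let $u_i$ and $u_i'$ be the residuals at $\theta$ and $\theta^+$. The normal equations are $\sum_iw(u_i)u_i'x_i=0$, and $u_i-u_i'=(\theta^+-\theta)^\top x_i$. So the right-hand sides of (15) sum to zero, and $O(\theta^+)\ge O(\theta)$.

*Necessity.* As $K$ is not constant, there is $u_0\ne0$ with $w(u_0)\ne0$. First let $w(u)\ne0$ and $u'\ne u$. For a large integer $N$, the equation

$$w(u)u'(u-u')+Nw(u_0)(u_0-t)t=0$$

has a root $t=O(1/N)$.

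Take $p=1$, one data point $(x,y)=(u-u',u)$, and $N$ copies of $(t,u_0)$. At $\theta=0$ the weighted Gram matrix is $w(u)(u-u')^2+O(1/N)\ne0$, and the displayed equation says that $\theta^+=1$. The ascent property gives

$$K(u')-K(u)+N\{K(u_0-t)-K(u_0)\}\ge0.$$

As $N\to\infty$, the last term tends to $-w(u)u'(u-u')$. This proves (15) when $w(u)\ne0$.

By continuity, (15) holds for all $u$ in the closure of $\{w\ne0\}$. For any other $u$, a nearest point $u^*$ of that closure satisfies $w(u^*)=w(u)=0$ and $K(u^*)=K(u)$. So (15) holds at $u$ as well.

*Unimodality.* If $w(u)<0$, the right-hand side of (15) is unbounded above in $u'$, contrary to the boundedness of $K$. Hence $K$ is non-increasing in $|u|$. Being integrable, it is also non-negative. $\square$

### E. Proof of Theorem 4

Let $\varphi_s$ be the PDF of $\mathcal N(0,s^2)$, and let $g(t)=\frac12\varphi_3(t+1)+\frac12\varphi_{0.3}(t-1)$. We have $2g(1)>1.43$, whereas $2g<1.40$ outside $(0.9,1.1)$. Also, $g''<0$ on that interval and $g'(1)<0$. So $g$ has a unique, non-degenerate global maximizer $m\in(0.9,1)$.

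With $\sigma=1+2X_2$, we have $f(u|X)=\sigma^{-1}g(m+u/\sigma)$, and (C1)–(C3) hold.

Put $a_1=(m+1)/9$ and $a_2=(1-m)/0.09$. The equation $g'(m)=0$ reads

$$a_1\varphi_3(m+1)=a_2\varphi_{0.3}(1-m)=:c_0,$$

which implies $0<a_2<a_1$. Hence, for $t>0$,

$$D(t):=g(m-t)-g(m+t)=c_0\Big\{e^{-t^2/18}\frac{\sinh a_1t}{a_1}-e^{-t^2/0.18}\frac{\sinh a_2t}{a_2}\Big\}>0.$$

The coefficient of $t^3$ in $D$ is positive, so $g'''(m)<0$.

Now $\beta(s)=-\mathrm E[X\sigma^{-1}D(s/\sigma)]/(2s)$ is a negative multiple of $(1,z_s)^\top$ for some $z_s\in[0,1]$. Since $\log D(t)\sim-t^2/18$, the weight $D(s/\sigma)$ concentrates at $\sigma=3$ as $s\to\infty$. Thus $z_s\to1$.

The moments $\mathrm E\sigma^{-j}$, $j=1,\ldots,4$, are $\frac12\log3$, $\frac13$, $\frac29$ and $\frac{13}{81}$. Up to positive factors, it follows that

$$A\propto\mathrm E[\sigma^{-3}XX^\top]\propto\begin{pmatrix}4&1\\1&\ell\end{pmatrix},\qquad A^{-1}\propto\begin{pmatrix}\ell&-1\\-1&4\end{pmatrix},\qquad -b\propto\mathrm E[\sigma^{-4}X]\propto\begin{pmatrix}26\\5\end{pmatrix}.$$

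The second matrix maps $(26,5)^\top$ to $e_0=(26\ell-5,-6)^\top$, and $(1,1)^\top$ to $e_1=(\ell-1,3)^\top$.

The closed cone $-A^{-1}\mathcal B$ contains $e_1$. Because $z_s\le1$ and $5/26<1$, it lies on the same side of the line $\mathbb Re_1$ as $e_0$. Since $e_0^\top e_1<0$, the minimum in Definition 3 is attained along $e_1$. Therefore

$$\frac{\kappa}{\|A^{-1}b\|}=\frac{|\det(e_0,e_1)|}{\|e_0\|\,\|e_1\|}=\frac{21(4\ell-1)}{\|e_0\|\,\|e_1\|}=0.649\ldots,$$

which proves the first claim.

For $W=B_s$, integration by parts and dominated convergence give, as $s\to\infty$,

$$\frac{4s^3}{15}\beta_W\to\mathrm E[X\epsilon]=-m\,\mathrm E[\sigma X]=-\frac m6\,(12,7)^\top.$$

The image of $(12,7)^\top$ is $e_2=(12\ell-7,16)^\top$, and $e_0^\top e_2<0$. Optimizing $\lambda$ and $r$ in (5) thus gives a ratio that tends to

$$\Big\{\frac{122(4\ell-1)}{\|e_0\|\,\|e_2\|}\Big\}^{6/7}=0.7505\ldots$$

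as $s\to\infty$. A mixture of two Biweight kernels is a continuous, convex, non-increasing function of $u^2$, and so is a QM kernel. $\square$

## References

[1] M.-J. Lee, "Mode regression," *J. Econometrics*, vol. 42, no. 3, pp. 337–349, 1989.

[2] G. C. R. Kemp and J. M. C. Santos Silva, "Regression towards the mode," *J. Econometrics*, vol. 170, no. 1, pp. 92–101, 2012.

[3] W. Yao and L. Li, "A new regression model: Modal linear regression," *Scand. J. Statist.*, vol. 41, no. 3, pp. 656–671, 2014.

[4] R. Yamasaki and T. Tanaka, "Kernel selection for modal linear regression: Optimal kernel and IRLS algorithm," in *Proc. IEEE ICMLA*, 2019; arXiv:2001.11168.

[5] B. L. Granovsky and H.-G. Müller, "Optimizing kernel methods: A unifying variational principle," *Int. Statist. Rev.*, vol. 59, no. 3, pp. 373–388, 1991.

[6] R. Yamasaki and T. Tanaka, "Optimal kernel for kernel-based modal statistical methods," arXiv:2304.10046, 2023.

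[7] W. F. Eddy, "Optimum kernel estimators of the mode," *Ann. Statist.*, vol. 8, no. 4, pp. 870–882, 1980.

[8] J. P. Romano, "On weak convergence and optimality of kernel density estimates of the mode," *Ann. Statist.*, vol. 16, no. 2, pp. 629–647, 1988.

[9] B. Grund and P. Hall, "On the minimisation of $L^p$ error in mode estimation," *Ann. Statist.*, vol. 23, no. 6, pp. 2264–2284, 1995.

[10] H. Chernoff, "Estimation of the mode," *Ann. Inst. Statist. Math.*, vol. 16, pp. 31–41, 1964.

[11] J. Kim and D. Pollard, "Cube root asymptotics," *Ann. Statist.*, vol. 18, no. 1, pp. 191–219, 1990.

[12] A. B. Tsybakov, "Recursive estimation of the mode of a multivariate distribution," *Probl. Inf. Transm.*, vol. 26, no. 1, pp. 31–37, 1990.

[13] L. Devroye and C. S. Penrod, "Distribution-free lower bounds in density estimation," *Ann. Statist.*, vol. 12, no. 4, pp. 1250–1262, 1984.

[14] L. Devroye, "Asymptotic performance bounds for the kernel estimate," *Ann. Statist.*, vol. 16, no. 3, pp. 1162–1179, 1988.

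[15] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.

[16] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, vol. 22, no. 4, pp. 581–586, 1951.

[17] J. A. Haight, "Difference covers which have small $k$-sums for any $k$," *Mathematika*, vol. 20, pp. 109–118, 1973.

[18] I. Z. Ruzsa, "Many differences, few sums," *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, vol. 51, pp. 27–38, 2008.

[19] J. de Leeuw and K. Lange, "Sharp quadratic majorization in one dimension," *Comput. Statist. Data Anal.*, vol. 53, no. 7, pp. 2471–2484, 2009.

[20] K. Lange, *MM Optimization Algorithms*. SIAM, 2016.

[21] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
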